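# Sharp limits on the robustness of maximum likelihood with an estimated link function in the ordinal response model

Claude

*Autonomous unpublished manuscript*

## Abstract

Momozaki and Nakagawa (2022) showed that the influence function of the maximum likelihood method in the ordinal response model does not redescend for any fixed link function. This study determines how much robustness is gained by estimating the link, when the response has at least three categories.

For a tame (continuous and o-minimal) family of links with $d$ parameters, $d+1$ outliers can drive a standardized coefficient to zero. For any family containing the true link, $(I+o(1))\,n/\log n$ outliers can do so, where $n$ is the sample size and $I$ is the Kullback–Leibler information carried by the coefficient. We construct families that attain both bounds. Hence, for the commonly used true links and nondegenerate covariates, the best breakdown number among tame $d$-parameter families containing the true link is $\min\{d+1,\ (I+o(1))\,n/\log n\}$. Under smoothness and shape conditions on the true link and the covariates, we also show that no family can ignore a positive ratio of remote outliers, even if the likelihood is maximized only near the true parameter.

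**Keywords**: breakdown point; link function; o-minimal structure; ordered category; outlier; redescendence

**Mathematics Subject Classification**: Primary 62F35; Secondary 62J12

## 1 Introduction

Disease stages, ratings and survey answers are usually related to covariates through the ordinal response model (McCullagh, 1980). The model treats the response as a grouped version of a latent linear regression, whose error distribution is called the link function.

Its maximum likelihood (ML) estimator is sensitive to observations whose category disagrees with their covariates. Croux et al. (2002) for binary responses, and Croux et al. (2013) for ordinal responses, showed that a few such outliers shrink the estimated coefficients to zero. One remedy is to abandon the likelihood in favor of weights (Iannario et al., 2017) or robust divergences (Pyne et al., 2022; Momozaki and Nakagawa, 2022). Another is to keep the likelihood and change the link. Scalera et al. (2021) characterized the links that give a bounded influence function. Momozaki and Nakagawa (2022, Theorem 3) showed that no link gives a redescending one, and later obtained a Bayesian counterpart (Momozaki and Nakagawa, 2023).

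These negative results concern a link fixed in advance. A link can also be estimated, within a parametric family (Prentice, 1976; Aranda-Ordaz, 1981) or nonparametrically (Cosslett, 1983). An estimated link can move probability to wherever the outliers lie, so arguments about the tail of a single density do not apply. Estimating the link is also a natural candidate for robustness to both outliers and link misspecification, a problem that Momozaki and Nakagawa (2022) left open.

We find the limits of this approach for responses with at least three categories. Under a tameness condition that the usual parametric families satisfy, each parameter of the link protects against at most one outlier (Theorem 1 in Section 3). No family, however large, protects against more than order $n/\log n$ outliers (Theorem 2 in Section 3). For samples from the model with a commonly used link and nondegenerate covariates, both bounds are attained, and the constant is sharp among families containing the true link (Theorem 3 in Section 4).

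For bounded covariates, our construction also loses no efficiency, and with one parameter it ignores a remote outlier in a middle category completely. In this finite-sample sense, the failure of redescendence does not survive estimation of the link. It returns, for every family, once the outliers form a positive ratio of the data (Theorem 5 in Section 5, under shape conditions on the true model).

The closest work on estimated error distributions that we know concerns continuous data. Lucas (1997) studied the robustness lost by estimating the degrees of freedom of a Student distribution. Hennig (2004) showed that remote outliers capture components of a fitted mixture, and our construction borrows this mechanism. The comparison with a fit of zero slope, which settles the case of a fixed link, is the argument of Croux et al. (2002, 2013).

Section 2 defines the estimator and its breakdown number. Section 3 gives the upper bounds and Section 4 the constructions. Section 5 treats redescendence, and Section 6 concludes. The proofs are collected in the Appendix.

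## 2 Ordinal response model and its maximum likelihood method with an estimated link

Let $y\in\{1,\ldots,M\}$ with $M\ge3$, and let $x\in\mathbb R^p$. The parameter $\theta=(\beta,\delta)$ ranges over
$$\Theta=\mathbb R^p\times\{\delta_1<\cdots<\delta_{M-1}\},$$
and we put $\delta_0=-\infty$ and $\delta_M=\infty$. A *link* is any continuous distribution function $G$ on $\mathbb R$. The model is
$$f(y\mid x;\theta,G)=G(\delta_y-x^\top\beta)-G(\delta_{y-1}-x^\top\beta).$$
This is the mass that $G$ gives to the interval $(\delta_{y-1}-x^\top\beta,\ \delta_y-x^\top\beta]$, which we call the *window* of the observation. Windows are bounded in the *middle* categories $2,\ldots,M-1$.

Given a nonempty family $\mathcal G$ of links, the likelihood is maximized over $\Theta\times\mathcal G$. The supremum need not be attained, so we call any pair $(\hat\theta,\hat G)$ whose log-likelihood is within $1$ of it an *ML estimate*.

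We study the first coefficient. Since $\mathcal G$ may allow the latent scale to change, we standardize it:
$$r(\theta)=\frac{|\beta_1|}{\sigma(\theta)},\qquad \sigma(\theta)=\|\beta\|+\delta_{M-1}-\delta_1 .$$
If $r(\theta)\to0$, the effect of the first covariate becomes negligible relative to the other coefficients or to the spacing of the cutpoints. In particular, $\theta$ leaves every compact subset of $\{\theta\in\Theta:\beta_1\ne0\}$.

For data $D_n=\{(y_i,x_i)\}_{i=1}^n$, the *breakdown number* $k^*(\mathcal G,D_n)$ is the smallest $k$ for which $\inf r(\hat\theta)=0$. The infimum is over all ways of adding at most $k$ observations to $D_n$ and all resulting ML estimates.

In asymptotic statements, $D_n$ consists of the first $n$ terms of an i.i.d. sequence from the model with parameter $\theta^0$ and link $G_0$. We use the following condition.

**(A1)** The link $G_0$ has a positive continuous density $g_0$, the covariate vector is not concentrated on an affine hyperplane, and $\beta_1^0\ne0$.

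Write $f_0(y\mid x)=f(y\mid x;\theta^0,G_0)$, let $\mathbb E$ denote expectation under this model, and define
$$K(\theta,G)=\mathbb E\log\frac{f_0(y\mid x)}{f(y\mid x;\theta,G)},\qquad I=\inf\{K(\theta,G_0):\theta\in\Theta,\ \beta_1=0\}.$$
Under (A1) we have $0<I\le\log M$ (Appendix A.2). Finally, $e_1$ denotes the first coordinate vector.

## 3 Upper bounds on the breakdown number

This section bounds $k^*$, first for parametric families and then for arbitrary ones.

### 3.1 Case: parametric families

Counting parameters requires some regularity, because a curve can be dense in a space of any dimension. We use a standard notion.

An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^q$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its definable subsets of $\mathbb R$ are required to be finite unions of points and intervals. A function is definable if its graph is. There is such a structure in which $\exp$, $\log$ and the normal distribution function are definable (Wilkie, 1996; Speissegger, 1999). So is every function built from these by arithmetic, composition and finitely many case distinctions.

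We call $\mathcal G=\{G_\tau:\tau\in\mathcal T\}$, with $\mathcal T\subset\mathbb R^d$, a *tame family with $d$ parameters* if

1. the map $\tau\mapsto G_\tau(u)$ is continuous for each $u$, and
2. $G_\tau$ has a density proportional to $h(\cdot,\tau)$, where $h:\mathbb R\times\mathcal T\to[0,\infty)$ is definable in some o-minimal structure.

The normalizing constant need not be definable. Examples are the Student links with free degrees of freedom, the Prentice and Aranda-Ordaz families, the generalized extreme value and skew-normal links, and normal mixtures with a fixed number of components.

Consider outliers of the form
$$(y_i^o,\ x_i^o+\omega t_ie_1),\qquad 2\le y_i^o\le M-1,\qquad i=1,\ldots,k,\tag{1}$$
where $\omega\to\infty$ and everything else is fixed. They arise, for example, when the first covariate of $k$ individuals is recorded in the wrong unit.

**Theorem 1.** *Let $\mathcal G$ be a tame family with $d$ parameters. There is a closed Lebesgue null set $Z\subset\mathbb R^{d+1}$, depending only on $\mathcal G$, with the following property. Take any data $D_n$ with an observation in a middle category, and add $k=d+1$ outliers (1) with $(t_1,\ldots,t_{d+1})\notin Z$. Then $r(\hat\theta)\to0$ as $\omega\to\infty$, uniformly over ML estimates. In particular,*
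$$k^*(\mathcal G,D_n)\le d+1 .$$

See Appendix A.1 for the proof. The bound does not improve with the sample size. The outliers also need not be placed carefully, since almost every configuration works.

*Remark (Shape constraints).* The proof also covers some infinite-dimensional families. Suppose that each link has a density which is monotone on the intervals cut out by at most $N$ points. Then $N$ outliers (1) with distinct nonzero $t_i$ suffice. Thus the family of all links with unimodal densities breaks down with one outlier.

### 3.2 Case: arbitrary families

Let $k$ be a multiple of an integer $J\ge2$, and let $\omega>0$. We add $k$ outliers in the form of
$$k/J\ \text{ copies of each of }\ (2,\omega e_1),\ (2,2\omega e_1),\ \ldots,\ (2,J\omega e_1).\tag{2}$$

**Theorem 2.**

*(a) Suppose that $k\log J>(n+k)\log M+1$. For every $D_n$, every $\mathcal G$ and every $\omega>0$, all ML estimates after adding (2) satisfy $r(\hat\theta)<1/\omega$.*

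*(b) Assume (A1), and let $\varepsilon>0$. There is $J_0$ such that, almost surely for all large $n$, the conclusion $r(\hat\theta)<1/\omega$ holds for every $\mathcal G\ni G_0$ and every $\omega>0$ whenever $J\ge J_0$ and $k\log J\ge(I+\varepsilon)n$. Consequently, almost surely,*
$$\sup_{\mathcal G\ni G_0}k^*(\mathcal G,D_n)\le(I+o(1))\frac{n}{\log n}.$$

See Appendix A.3 for the proof. Part (a) with $J=k$ shows that the breakdown point tends to zero for every family. The same outliers work for all families at once, including those with a single member. Selecting a link by some other robust rule and then maximizing the likelihood therefore does not help.

## 4 Link functions that attain the bounds

This section shows that Theorems 1 and 2(b) cannot be improved.

### 4.1 Case: outliers of arbitrary size

We keep $G_0$ on an interval $[-T,T]$ and divide half of its tail mass into $d$ movable pieces. Put $\pi_+=1-G_0(T)$ and $\pi_-=G_0(-T)$. For $\tau\in[T,\infty)^d$, let $G_\tau$ have the density
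$$g_\tau(u)=\begin{cases}g_0(u),&|u|\le T,\\[4pt]\dfrac{g_0(u)}2+\dfrac{T\pi_\pm}{2d}\displaystyle\sum_{j=1}^d\mathbf 1\{\tau_j\le|u|\le\tau_j+1/T\},&\pm u>T.\end{cases}\tag{3}$$
Let $\mathcal G_{d,T}$ consist of these links and $G_0$, which we index by the isolated point $\tau=0$. If $g_0$ is definable, this is a tame family with $d$ parameters.

Put $\underline g(T)=\min_{|u|\le T+1}g_0(u)$. Choose $T_n\to\infty$ so slowly that
$$\log\{1/\underline g(T_n)\}=o(\log n).$$
For the probit, logit, log-log and complementary log-log links, $T_n=\log\log\log n$ will do.

**Theorem 3.** *Assume (A1), and let $\mathcal G_n=\mathcal G_{d_n,T_n}$ for any sequence $d_n\ge1$. The following hold almost surely.*

*(a) $k^*(\mathcal G_n,D_n)\ge\min\{d_n+1,\ (I-o(1))\,n/\log n\}$.*

*(b) If $k_n\le d_n$ and $k_n=o(n/\log n)$, then $\hat\theta\to\theta^0$, uniformly over all additions of at most $k_n$ observations and all ML estimates.*

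*(c) Suppose that the covariates are bounded, and fix $k\ge0$ with $k\le d_n$ for all large $n$. Then the following is true for all large $n$. Add $k$ outliers (1) for which $|t_1|,\ldots,|t_k|$ are distinct and nonzero, and let $(\theta_\omega,G_\omega)$ maximize the log-likelihood up to $o(1)$ as $\omega\to\infty$. Then $\theta_\omega$ remains in a compact subset of $\Theta$ for large $\omega$, and each of its limit points maximizes the likelihood of $D_n$ under the link $G_0$.*

See Appendix A.4 for the proof. Part (c) says that these outliers have no effect at all in the limit. Its case $k=0$ says that on clean data an exact maximizer is the ordinary ML estimator, so no efficiency is lost.

Under (A1), the sample almost surely contains an observation in a middle category for all large $n$. Theorems 1, 2(b) and 3(a) therefore combine as follows.

**Corollary.** *Assume (A1) with $g_0$ definable, as it is for the four links above. For any $d_n\ge1$, the maximum of $k^*(\mathcal G,D_n)$ over tame families with $d_n$ parameters that contain $G_0$ is, almost surely,*
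$$\min\Big\{d_n+1,\ (I+o(1))\frac{n}{\log n}\Big\}.$$

*Remark (Role of the middle categories).* An outlier in category $1$ or $M$ has a half-line as its window. In (3) with $d=1$, a large $\tau_1$ gives every such outlier a probability of at least $\underline g(T)/2$, however many there are. This is the mechanism of the mislabeling model of Copas (1988) for binary data, and it explains why our upper bounds assume $M\ge3$.

### 4.2 Case: outliers of bounded size

Suppose that the outliers must satisfy $\|x\|\le R_n$, where $R_n\to\infty$ and $R_n\le n$. Apply Theorem 2(b) with $J=\lfloor R_n/\log^2R_n\rfloor$ and $\omega=\log R_n$. Here $J\omega\le R_n$, $\log J\sim\log R_n$ and $J=o(n/\log R_n)$. Hence $(I+o(1))\,n/\log R_n$ such outliers force $r(\hat\theta)\to0$ for every family containing $G_0$.

This bound is attained without estimating the link. Let $H$ have a density proportional to $(e+|u|)^{-1}\log^{-2}(e+|u|)$, and put
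$$G^{(n)}=(1-a_n)G_0+a_nH,\qquad a_n=1/\log R_n .$$
Such tails were studied by Desgagné (2015), and mixtures of this kind by Hamura et al. (2022).

**Theorem 4.** *Assume (A1) and $R_n\to\infty$, and let $\mathcal G_n$ be $\{G^{(n)}\}$ or $\{G_0,G^{(n)}\}$. For each $\varepsilon\in(0,I)$ there is $r_0>0$ such that the following holds almost surely for all large $n$. After adding at most $(I-\varepsilon)n/\log R_n$ observations with $\|x\|\le R_n$, every ML estimate satisfies $r(\hat\theta)>r_0$.*

See Appendix A.4 for the proof. Momozaki and Nakagawa (2022) observed that links with these tails fail to redescend. For $R_n\le n$, they nevertheless tolerate as many outliers, to first order, as any family containing $G_0$.

## 5 Redescendence under a positive contamination ratio

Breakdown concerns the global maximum of the likelihood, whereas the influence function describes the solution near the true parameter. One might hope that, with a rich family of links, this local solution ignores remote outliers. This section shows that it does not. We use the following condition.

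**(A2)** The density $g_0$ has a bounded derivative, and $\mathbb E\|x\|^2<\infty$. Either $g_0$ is log-concave or $x$ is bounded. Moreover $x=(x',x'')$, where $x'$ includes the first covariate and $x''$ is bounded or absent. Given $x''$, the vector $x'$ has a density that is nonincreasing along each ray from the origin.

For example, (A2) holds for the four links of Section 4.1 with centered normal covariates and independent dummy variables. We write $\theta^{[s]}$ for $\theta$ with the coefficients of $x'$ multiplied by $s$.

Let a ratio $\rho\in(0,1)$ of the population consist of outliers $(2,\omega ue_1)$, with $u$ uniform on $(1,2)$. The expected log-likelihood is
$$L_\omega(\theta,G)=(1-\rho)\,\mathbb E\log f(y\mid x;\theta,G)+\rho\int_1^2\log f(2\mid\omega ue_1;\theta,G)\,du .$$
For any family $\mathcal G$ and any set $U\subset\Theta$, put $V(\omega)=\sup_{U\times\mathcal G}L_\omega$.

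**Theorem 5.** *Assume (A1) and (A2), and let $0<a<1$. There is $c>0$, depending only on $a$ and the true model, with the following property. Suppose that $V(\omega)$ is finite for large $\omega$, and that $(\theta_\omega,G_\omega)\in U\times\mathcal G$ attains it up to $o(1)$. Suppose also that, for all large $\omega$,*
$$r(\theta_\omega)\ge a\qquad\text{and}\qquad\theta_\omega^{[s]}\in U\ \text{ for all }s\in[1-a,1].\tag{4}$$
*Then*
$$\limsup_{\omega\to\infty}K(\theta_\omega,G_\omega)\ge c\rho^2 .$$
*In particular, if $U$ is a neighborhood of $\theta^0$, it is impossible that both $\theta_\omega\to\theta^0$ and $K(\theta_\omega,G_\omega)\to0$.*

See Appendix A.5 for the proof. Condition (4) only excludes estimates that break down or reach the boundary of $U$. Since $K$ plays the role of a squared distance, the conclusion is a bias of first order in $\rho$, with a constant that does not depend on $\mathcal G$.

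*Remark (Sharpness of the order).* Let $x$ be bounded, and let $U$ be a small closed ball about $\theta^0$. Use the single link that equals $G_0$ on a sufficiently long interval and has density proportional to $u^{-2}$ on each side of it. On $U$, the divergence $K$ is then of order $\|\theta-\theta^0\|^2$. The integral in $L_\omega$ is Lipschitz in $\theta$, uniformly for large $\omega$. Comparing the maximizer with $\theta^0$ gives $K=O(\rho^2)$ as $\rho\to0$.

*Remark (Comparison with the density-power divergence).* With the link $G_0$, the density-power loss of the same outliers tends to the constant $1/(1+\alpha)$ uniformly on a small closed ball $U$ about $\theta^0$, where $\alpha>0$ is the tuning parameter. The minimizer over $U$ therefore tends to $\theta^0$ for every $\rho<1$, and its fitted probabilities are correct in the limit.

## 6 Conclusion and remarks

This study asked how far estimation of the link can make the likelihood robust when there are at least three categories. In a tame family, each parameter protects against at most one outlier. The gain stops at $(I+o(1))\,n/\log n$ outliers for families containing the true link, and the family (3) attains both limits. Under (A1) and (A2), no family removes the effect of a positive ratio of remote outliers.

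A method that is robust to link misspecification and has a positive breakdown point therefore cannot be obtained by enlarging the family of links alone. This strengthens the case for the divergence approach.

The family (3) is meant to show sharpness, and we have not studied its computation or its behavior in small samples. The best constant in Theorem 5 also remains open.

## Appendix

We repeatedly use one observation. For any link, taking $\beta=0$ and placing the cutpoints at quantiles of orders $m/M$ gives each category probability $1/M$. Hence, for any $n+k$ observations and any family,
$$\text{the supremum of the log-likelihood is at least }-(n+k)\log M.\tag{A.1}$$

### A.1 Proof of Theorem 1

We use the following facts about o-minimal structures (van den Dries, 1998, Chapters 3 and 4).

- **(O1)** Outside a finite set, a definable function on $\mathbb R$ is locally constant or locally strictly monotone.
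- **(O2)** If the members of a definable family of sets are finite, their sizes are bounded.
- **(O3)** Definable maps do not increase dimension. A nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. A definable subset of $\mathbb R^d$ of dimension less than $d$ has a Lebesgue null closure.

*Step 1: turning points.* Call $u$ a turning point of $h(\cdot,\tau)$ if the function is neither constant nor strictly monotone on any neighborhood of $u$. By connectedness, it is monotone on every open interval without turning points. A density cannot be monotone on $\mathbb R$, so a turning point exists.

By (O1) and (O2), the number of turning points is at most some $N$ independent of $\tau$. List them in increasing order, repeating the last if necessary. This gives definable functions $\lambda_1,\ldots,\lambda_N$ on $\mathcal T$.

Suppose that an interval of length at most $\sigma$ has $G_\tau$-mass at least $q>0$. It contains a point $u$ at which the density is at least $q/\sigma$. If no turning point lay within $2\sigma/q$ of $u$, the density would be at least $q/\sigma$ on an interval of length $2\sigma/q$, which is impossible. Thus
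$$\text{the interval lies within distance }2\sigma/q\text{ of a turning point.}\tag{A.2}$$

*Step 2: the exceptional set.* The dimension count below is the one showing that a map is proper over almost every point; compare Jelonek (1993) for polynomial maps.

For $l=(l_0,\ldots,l_{d+1})\in\{1,\ldots,N\}^{d+2}$, put $\Delta_l=\lambda_{l_1}-\lambda_{l_0}$. Where $\Delta_l\ne0$, define
$$\Psi_l=\Big(\frac{\lambda_{l_i}-\lambda_{l_0}}{\Delta_l}\Big)_{i=2}^{d+1}\in\mathbb R^d .$$
Let $\iota(v)=v/\sqrt{1+\|v\|^2}$, a definable homeomorphism of $\mathbb R^{d+1}$ onto its open unit ball. The set
$$\Gamma_l=\big\{\big(\iota(\tau,\Delta_l(\tau)),\ \Psi_l(\tau)\big):\tau\in\mathcal T,\ \Delta_l(\tau)\ne0\big\}$$
is definable and has dimension at most $d$.

Let $Z_l$ be the closure of the projection of $\overline{\Gamma_l}\setminus\Gamma_l$ onto the last $d$ coordinates. By (O3) it is a null set, and it is empty if $d=0$. Define
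$$Z=\{t:t_1=0\}\ \cup\ \Big\{t:t_1\ne0,\ (t_2,\ldots,t_{d+1})/t_1\in\bigcup_lZ_l\Big\}.$$
This set is closed, and it is null by Fubini's theorem.

*Step 3: contradiction.* Let $t\notin Z$. Suppose that along a sequence $\omega\to\infty$ there are ML estimates $(\theta,G_\tau)$ with $r(\theta)$ bounded away from zero. We suppress the index of the sequence and write $\sigma=\sigma(\theta)$. Then
$$\sigma/(\omega|\beta_1|)\to0 .$$

By (A.1), every observation has fitted probability at least $q=e^{-1}M^{-(n+d+1)}$. Give the index $0$ to an observation of $D_n$ in a middle category, and put $t_0=0$. For $i=0,\ldots,d+1$, the window of observation $i$ has length at most $\sigma$, and all its points equal $\delta_1-\omega t_i\beta_1+O(\sigma)$. By (A.2), there is a fixed $l$ such that, along a subsequence,
$$\lambda_{l_i}(\tau)=\delta_1-\omega t_i\beta_1+O(\sigma),\qquad i=0,\ldots,d+1.\tag{A.3}$$
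Since $t_1\neq0$, it follows that
$$\sigma/|\Delta_l(\tau)|\to0,\qquad \Psi_l(\tau)\to(t_2,\ldots,t_{d+1})/t_1\notin Z_l .$$

Along a further subsequence, $\iota(\tau,\Delta_l(\tau))$ converges in the closed unit ball. The joint limit belongs to $\overline{\Gamma_l}$. Its projection is not in $Z_l$, so it belongs to $\Gamma_l$. Hence $\tau$ converges to some $\tau^*\in\mathcal T$ and $\Delta_l(\tau)$ has a finite limit. This forces $\sigma\to0$.

Now $G_\tau\to G_{\tau^*}$ pointwise, and the convergence is uniform because $G_{\tau^*}$ is a continuous distribution function. The largest $G_\tau$-mass of an interval of length $\sigma$ therefore tends to zero. This contradicts the lower bound $q$. ∎

For the remark in Section 3.1, the derivation of (A.3) applies to $N$ outliers without tameness. Distinct $t_0,\ldots,t_N$ would then require $N+1$ distinct points at which monotonicity changes.

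### A.2 Two lemmas

Let $\ell_n(\theta,G)$ be the log-likelihood of $D_n$, and put $\ell_n^0=\ell_n(\theta^0,G_0)$. Note that $\mathbb E|\log f_0|\le\log M$.

**Lemma 1.** *For each $b\in(0,1]$, almost surely,*
$$\sup_{\theta,G}\Big|\frac1n\sum_{i=1}^n\log\{f(y_i\mid x_i;\theta,G)+b\}-\mathbb E\log\{f(y\mid x;\theta,G)+b\}\Big|\to0,$$
*where $G$ ranges over all links. Consequently, $\sup_{\theta,G}\ell_n(\theta,G)\le\ell_n^0+o(n)$ almost surely.*

*Proof.* For a category $m$, put $\psi(\eta)=\log\{G(\delta_m-\eta)-G(\delta_{m-1}-\eta)+b\}$. This function is continuous, is bounded by $1+|\log b|$, and has total variation at most $2/b$. Moreover,
$$\mathbf 1\{y=m\}\psi(x^\top\beta)=\psi(-\infty)\mathbf 1\{y=m\}+\int\mathbf 1\{y=m,\ x^\top\beta>u\}\,d\psi(u).$$
Empirical frequencies converge almost surely, uniformly over the sets $\{y=m,\ x^\top\beta>u\}$ (Vapnik and Chervonenkis, 1971). This proves the first assertion.

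By Jensen's inequality, $\mathbb E\log\{(f+b)/f_0\}\le\log(1+Mb)$ for all $\theta$ and $G$. Letting $b\to0$ along a sequence gives the second assertion. ∎

**Lemma 2.** *Assume (A1). Then $0<I\le\log M$. Suppose also that $\sup_{G\in\mathcal G_n}\sup_u|G(u)-G_0(u)|\to0$.*

*(i) For each $\varepsilon>0$ there is $r_0>0$ such that, almost surely for all large $n$,*
$$\ell_n(\theta,G)\le\ell_n^0-(I-\varepsilon)n\qquad\text{whenever }G\in\mathcal G_n,\ r(\theta)\le r_0 .$$

*(ii) For each ball $B$ about $\theta^0$ there is $\kappa>0$ such that, almost surely for all large $n$,*
$$\ell_n(\theta,G)\le\ell_n^0-\kappa n\qquad\text{whenever }G\in\mathcal G_n,\ \theta\notin B .$$

*Proof.* For $0\le b\le1$, put
$$K_b(\theta)=\mathbb E\log\frac{f_0(y\mid x)}{f(y\mid x;\theta,G_0)+b}.$$
The integrand is at least $\log f_0-\log2$, so Fatou's lemma applies to it.

We claim that if $b_j\to0$ and $\limsup_jK_{b_j}(\theta_j)\le A<\infty$, then a subsequence of $\theta_j$ converges to some $\theta^*\in\Theta$ with $K(\theta^*,G_0)\le A$.

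Suppose first that $\|\theta_j\|\to\infty$ along a subsequence, with $\theta_j/\|\theta_j\|\to(\bar\beta,\bar\delta)\ne0$. By (A1), there is $m$ such that $\bar\delta_m-x^\top\bar\beta\ne0$ with positive probability. For such $x$, the fitted probability of category $1$ or of category $M$ tends to zero. Since $f_0>0$, Fatou's lemma gives $K_{b_j}(\theta_j)\to\infty$, a contradiction.

Thus a subsequence converges to some $\theta^*$, and Fatou's lemma gives $K(\theta^*,G_0)\le A$. Since this is finite, no two cutpoints of $\theta^*$ coincide. The claim follows.

By (A1), $K(\theta,G_0)=0$ only at $\theta^0$. The claim with $b_j=0$ therefore gives $I>0$. The fit used in (A.1) gives $I\le\log M$.

A limit in $\Theta$ of parameters with $r(\theta_j)\to0$ has $\beta_1=0$. By the claim, there is therefore $b>0$ such that $K_b(\theta)\ge I-\varepsilon/2$ whenever $r(\theta)\le b$. Likewise, there is $b>0$ such that $K_b(\theta)\ge b$ outside $B$.

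For either choice of $b$ and all large $n$, every $G\in\mathcal G_n$ satisfies $f(\cdot\,;\theta,G)\le f(\cdot\,;\theta,G_0)+b$. Lemma 1 then gives, uniformly in $\theta$ and $G$,
$$\ell_n(\theta,G)\le\ell_n^0-nK_b(\theta)+o(n).$$
Both (i) and (ii) follow. ∎

### A.3 Proof of Theorem 2

If $r(\theta)\ge1/\omega$, then $\omega|\beta_1|\ge\delta_2-\delta_1$. The $J$ windows $(\delta_1-j\omega\beta_1,\ \delta_2-j\omega\beta_1]$ are then disjoint, so under any link their masses sum to at most one. By the inequality of arithmetic and geometric means,
$$\text{the log-likelihood of the outliers (2) is at most }-k\log J.\tag{A.4}$$
Since $\ell_n\le0$, part (a) follows from (A.1) and (A.4).

For (b), choose $\theta^*\in\Theta$ with $\beta_1^*=0$ and $K(\theta^*,G_0)\le I+\varepsilon/2$. Under $(\theta^*,G_0)$, each outlier has log-likelihood
$$-C=\log\{G_0(\delta_2^*)-G_0(\delta_1^*)\},$$
whatever the value of $\omega$. The full log-likelihood at this pair is therefore at least
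$$\ell_n^0-(I+\varepsilon/2)n-Ck-o(n).$$
By Lemma 1 and (A.4), every pair with $r(\theta)\ge1/\omega$ has full log-likelihood at most
$$\ell_n^0-k\log J+o(n).$$
Neither remainder depends on $\mathcal G$, $\omega$, $J$ or $k$.

Choose $J_0$ with $(1-C/\log J_0)(I+\varepsilon)\ge I+3\varepsilon/4$. Then $k(\log J-C)\ge(I+3\varepsilon/4)n$, so the first bound exceeds the second by at least $\varepsilon n/4-o(n)$. For large $n$, no pair with $r(\theta)\ge1/\omega$ is an ML estimate.

For the last assertion, take $J=k=\lceil(I+2\varepsilon)n/\log n\rceil$ and let $\omega\to\infty$. ∎

### A.4 Proofs of Theorems 3 and 4

Let $w$ be the minimum of $1$ and the distances between consecutive finite cutpoints of $\theta^0$. Every window under $\theta^0$ contains an interval of length $w$. The families in both theorems converge uniformly to $G_0$, so Lemma 2 applies. Its upper bounds remain valid after observations are added, because each added observation contributes a nonpositive term.

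*Theorem 3(a) and (b).* Write $T=T_n$ and $d=d_n$, and take $n$ so large that $T\ge2/w$. Add any $k$ observations, where $1\le k\le d$. Under $\theta^0$, each of their windows contains an interval of length $w/2$ that lies in one of $(-\infty,-T]$, $[-T,T]$ and $[T,\infty)$.

Assign $\lfloor d/k\rfloor\ge d/(2k)$ coordinates of $\tau$ to each added observation. If its interval lies in a tail, choose these coordinates so that the corresponding pieces in (3), which have length $1/T\le w/2$, lie in that interval. Its probability is then at least $\pi_\pm/(4k)\ge\underline g(T)/(4k)$. If its interval lies in $[-T,T]$, its probability is at least $w\underline g(T)/2$. In both cases the probability is at least $w\underline g(T)/(4k)$.

Next, $g_\tau\ge g_0/2$ everywhere and $G_\tau=G_0$ on $[-T,T]$. Hence
$$\ell_n(\theta^0,G_\tau)\ge\ell_n^0-(\log2)\,\#\Big\{i\le n:\max_{1\le m<M}|\delta_m^0-x_i^\top\beta^0|>T_n\Big\}=\ell_n^0-o(n)$$
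almost surely, because $T_n\to\infty$. The supremum of the full log-likelihood is therefore at least
$$\ell_n^0-o(n)-k\{\log k+o(\log n)\},\tag{A.5}$$
uniformly over the added observations. For $k=0$ it is at least $\ell_n^0$.

If also $k\le(I-2\varepsilon)n/\log n$, then (A.5) is at least $\ell_n^0-(I-2\varepsilon)n-o(n)$. By Lemma 2(i), all ML estimates have $r(\hat\theta)>r_0$ for large $n$. This proves (a).

If $k=o(n/\log n)$, then (A.5) equals $\ell_n^0-o(n)$, and Lemma 2(ii) proves (b).

*Theorem 3(c).* Fix a closed ball $B\subset\Theta$ about $\theta^0$ on which $\beta_1\ne0$. By (b), for large $n$ all ML estimates have $\hat\theta\in B$, with or without the outliers. Take $n$ so large that, in addition, all windows under parameters in $B$ are longer than $1/T$, and $|\delta_m-x_i^\top\beta|\le T$ for all $\theta\in B$, $i\le n$ and $1\le m<M$. Then
$$\ell_n(\theta,G)=\ell_n(\theta,G_0)\qquad\text{on }B\times\mathcal G_n .$$
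Since the supremum on clean data is approached within $B$, every maximizer of $\ell_n(\cdot,G_0)$ on $B$ is a maximizer on $\Theta$.

Fix such an $n$ and let $\omega\to\infty$. Uniformly on $B$, the windows $W_i$ of the outliers move to infinity, on sides that do not depend on $\theta$, and their $G_0$-masses tend to zero. The sets $\{|u|:u\in W_i\}$ move apart because the $|t_i|$ are distinct.

Each coordinate of $\tau$ can therefore serve at most one window. It contributes at most $\pi_{(i)}/(2d)$ to $W_i$, where $\pi_{(i)}\in\{\pi_+,\pi_-\}$ is determined by the side, and it can contribute exactly this amount. The supremum over $\mathcal G_n$ of the likelihood of the outliers thus converges, uniformly on $B$, to the positive constant
$$\max_{n_1+\cdots+n_k\le d}\ \prod_{i=1}^k\frac{n_i\pi_{(i)}}{2d},$$
where the $n_i$ are nonnegative integers. The profile log-likelihood converges uniformly on $B$ to $\ell_n(\theta,G_0)$ plus a constant, which proves (c). ∎

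*Theorem 4.* Under $\theta^0$, the window of an added observation contains an interval of length $w$ within distance $O(R_n)$ of the origin. Its probability under $G^{(n)}$ is therefore at least a constant multiple of $1/(R_n\log^3R_n)$. Also,
$$\ell_n(\theta^0,G^{(n)})\ge\ell_n^0+n\log(1-a_n)=\ell_n^0-o(n).$$
The full log-likelihood at $(\theta^0,G^{(n)})$ is thus at least $\ell_n^0-(I-\varepsilon)n-o(n)$. Lemma 2(i), applied with $\varepsilon/2$, completes the proof. ∎

### A.5 Proof of Theorem 5

The maximum $V(\omega)$ must fall at least as fast as $-\rho\log\omega$. We show that it would fall more slowly if the clean part of the population were fitted too well.

*Step 1: an upper bound on $V$.* For any link and any $\theta$ with $r(\theta)\ge a$, Fubini's theorem gives
$$\int_{\mathbb R}f(2\mid\omega ue_1;\theta,G)\,du=\frac{\delta_2-\delta_1}{\omega|\beta_1|}\le\frac1{a\omega}.$$
Apply Jensen's inequality at $(\theta_\omega,G_\omega)$, and note that the first term of $L_\omega$ is nonpositive. We obtain
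$$V(\omega)\le-\rho\log(a\omega)+o(1).\tag{A.6}$$

*Step 2: the cost of shrinking the coefficients.* We show that there are $t_0,C>0$, depending only on the true model, such that
$$K(\theta^{[1-t]},G)\le4K(\theta,G)+Ct^2\qquad\text{for all }\theta,\ G\text{ and }0<t\le t_0.\tag{A.7}$$
Put $s=1-t$ and $x_s=(sx',x'')$, so that $f(y\mid x;\theta^{[s]},G)=f(y\mid x_s;\theta,G)$. Write
$$P=f_0(y\mid x),\qquad P'=f_0(y\mid x_s),\qquad Q=f(y\mid x_s;\theta,G).$$

Two bounds hold when $t_0$ is small. First, by the monotonicity along rays in (A2), the law of $x_s$ is at most $s^{-p}\le2$ times the law of $x$.

Second, $P\le2P'$. For bounded $x$ this follows from the positivity and uniform continuity of $f_0$ on compact sets. For log-concave $g_0$, the function $f_0(y\mid\cdot)$ is log-concave, because convolution preserves log-concavity (Prékopa, 1973). Hence
$$P'\ge P^sf_0(y\mid0,x'')^t\ge P\,f_0(y\mid0,x'')^t,$$
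and $f_0(y\mid0,x'')$ is bounded away from zero because $x''$ is bounded.

Let $\phi(P,Q)=P\log(P/Q)-P+Q\ge0$. We may assume $K(\theta,G)<\infty$, so that $Q>0$ almost surely. Direct calculation gives
$$\phi(P,Q)=\phi(P,P')+\phi(P',Q)+(P-P')\log(P'/Q),\qquad \phi(P,P')\le\frac{(P-P')^2}{P'}.$$
For $v\le1$ and real $z$, maximizing over $z$ shows that
$$vz-(e^{-z}+z-1)\le(1-v)\log(1-v)+v\le v^2 .$$
Taking $v=P/P'-1$ and $z=\log(P'/Q)$ bounds the cross term by $\phi(P',Q)+(P-P')^2/P'$. Using $P\le2P'$ again,
$$\phi(P,Q)\le2\phi(P',Q)+2\frac{(P-P')^2}{P'}\le2\phi(P',Q)+12\big(\sqrt P-\sqrt{P'}\big)^2 .\tag{A.8}$$

A nonnegative function $F$ on $\mathbb R$ with $|F''|\le A$ satisfies $(F')^2\le2AF$, by Taylor's formula. Since $g_0'$ is bounded, $\sqrt{f_0(y\mid x)}$ is therefore Lipschitz in $x^\top\beta^0$. The last term of (A.8) is thus at most a constant multiple of $t^2\|x\|^2$.

Sum (A.8) over $y$ and take the expectation over $x$. The left side becomes $K(\theta^{[s]},G)$. By the bound on the law of $x_s$, we have $\mathbb E\sum_y\phi(P',Q)\le2K(\theta,G)$. This proves (A.7).

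*Step 3: a lower bound on $V$.* Put $\kappa=\limsup_{\omega\to\infty}K(\theta_\omega,G_\omega)$, which we may assume is finite. Fix $0<t\le\min(a,t_0)$ and put $s=1-t$.

The outlier term of $L_{\omega/s}(\theta_\omega^{[s]},G_\omega)$ equals that of $L_\omega(\theta_\omega,G_\omega)$. By (4) and (A.7),
$$V(\omega/s)\ge V(\omega)-(3\kappa+Ct^2)-o(1).$$
Iterating from a large $\omega_0$ gives
$$V(\omega_0s^{-j})\ge-j(3\kappa+Ct^2)-o(j).$$
On the other hand, (A.6) gives $V(\omega_0s^{-j})\le-j\rho\log(1/s)+O(1)$. Therefore
$$3\kappa+Ct^2\ge\rho\log(1/s)\ge\rho t .$$
Take $t=c_1\rho$ with $c_1=\min\{a,t_0,1/(2C)\}$. Then $\kappa\ge c_1\rho^2/6$.

Finally, if $U$ is a neighborhood of $\theta^0$ and $\theta_\omega\to\theta^0$, then (4) holds for some $a>0$. This gives the last assertion. ∎
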